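# Learning Stabilizer Structure from Noisy Bell Samples by Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Steckmann showed that the stabilizer group of an $n$-qubit pure state of nullity at most $t$ can be learned to accuracy $\varepsilon$ from Bell samples of its image under a Pauli channel. Depending on the noise strength, the cost is polynomial, carries a factor $2^t$ in time, or carries a factor $4^t$ in time and samples. Their proof grows the group through a schedule of verified updates. We give a short, self-contained proof of all three regimes, for depolarizing and for arbitrary Pauli noise, with no updates at all. In the polynomial regime we delete the corrupted samples and run the noise-free learner once. A sample is kept if it lies in a few percent of a list of random affine subspaces, each computed from other samples by Gaussian elimination. The two exponential regimes need only one further ingredient, a nonadaptive test of single Paulis. The proof recovers the original thresholds, including their leading constants, and the original resource bounds. In the polynomial regime it also saves a factor $1/\varepsilon$ in cost and removes a factor $\min\{t,\ln(1/\delta)\}$ from the Pauli threshold, where $\delta$ is the failure probability.

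## I. Introduction

Stabilizer nullity is a basic measure of magic, the resource that separates general quantum states from stabilizer states [3]. An $n$-qubit pure state has nullity $\nu$ if it is an eigenvector of exactly $2^{n-\nu}$ unsigned Pauli operators. Once this group $S$ is known, a Clifford circuit moves all the magic of the state onto $\nu$ qubits. Tomography of low-magic states therefore usually begins by finding $S$.

For pure states, Bell sampling solves this task. Montanaro treated stabilizer states [4]. Grewal, Iyer, Kretschmer and Liang [5] and Hangleiter and Gullans [6] treated positive nullity. Every Bell sample lies in an affine subspace $A\subseteq\mathbb F_2^{2n}$ whose defining equations are the elements of $S$. The learner collects samples and returns the equations that all of them satisfy.

Noise defeats this learner, because a single sample outside $A$ destroys an equation. Agnostic tomography accepts any mixed input, but its cost is exponential in the nullity [7]. Tang and Steckmann [1] showed that for Pauli noise the exponential cost can be avoided up to a positive noise strength. Their finder extracts part of $S$ from each corrupted batch, a verifier checks each proposal, and later batches are post-selected on the accepted part. The analysis must track the radical of each batch, the changing rate of bad samples, and an accuracy budget shared among the updates.

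Zabokritskiy [2] later obtained polynomial samples and $2^t\,\mathrm{poly}$ time for every fixed depolarizing strength below one. That work keeps the finder–verifier structure and adds polynomial feature maps, noisy-parity decoding and collision search. Its main theorem does not cover the polynomial-time regime or general Pauli channels.

Our starting point is that it is easier to recognize a corrupted sample than to recover from one. It suffices to have a random set $B$ that contains most uncorrupted samples and rarely contains any *fixed* point outside $A$. The set may be far larger than $A$, provided that its mistakes vary from draw to draw. A vote among independent copies of $B$ then cleans the data.

## II. Summary of Results

### A. Problem Setup

We use the formulation of [1]. Hermitian Paulis $\sigma_g$ are labeled by $g\in V=\mathbb F_2^{2n}$, and $\sigma_g\sigma_h=(-1)^{\langle g,h\rangle}\sigma_h\sigma_g$ defines the symplectic form. The centralizer of a subspace $H$ is $C(H)=\{g:\langle g,h\rangle=0\text{ for all }h\in H\}$. The pure state $\psi=|\psi\rangle\langle\psi|$ has the commuting stabilizer group $S=\{g:\sigma_g|\psi\rangle=\pm|\psi\rangle\}$, of dimension $n-\nu$.

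#### 1. Purity Loss

The twirl $\mathcal T_H(\rho)=\mathbb E_{g\in H}\,\sigma_g\rho\sigma_g$ is the orthogonal projection onto the Pauli components in $C(H)$. The purity it removes is

$$\Delta\gamma(H)=\operatorname{tr}\rho^2-\operatorname{tr}\mathcal T_H(\rho)^2=2^{-n}\sum_{g\notin C(H)}\operatorname{tr}(\rho\sigma_g)^2.\tag{1}$$

We write $\Delta\gamma_\psi(H)$ for the same quantity with $\psi$ in place of $\rho$.

#### 2. Noise Model

The observed state $\rho$ has one of two forms.

- *Depolarizing noise:* $\rho=(1-\lambda)\psi+\lambda I/2^n$ with $\lambda<1$. Put $f=1-\lambda$.
- *Pauli noise:* $\rho=\mathbb E_e\,\sigma_e\psi\sigma_e$ with $\lambda=\Pr[e\ne0]<1/2$. Put $f=1-2\lambda$.

The noise multiplies each nonidentity Pauli coefficient by a number in $[f,1]$, which equals $f$ for depolarizing noise. By Eq. (1),

$$f^2\,\Delta\gamma_\psi(H)\le\Delta\gamma(H)\le\Delta\gamma_\psi(H),\tag{2}$$

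with equality on the left for depolarizing noise. In particular, $S$ is also the set of Paulis that commute with $\rho$, called the weak stabilizer in [1].

#### 3. Problem Definition

**Problem II.1.** We are given Bell samples of $\rho$, the strength $\lambda$, a bound $t$ with $\nu\le t<n$, and parameters $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, output a commuting subspace $\tilde S\supseteq S$ with $\Delta\gamma(\tilde S)\le\varepsilon$.

Larger values of $\varepsilon$ and $\delta$ only make the problem easier.

### B. Main Results

#### 1. Algorithm

For $X\subseteq V$, let $\operatorname{aff}X$ be its affine hull and let

$$X^\circ=\{g\in V:\ \langle g,x\rangle\text{ takes the same value for all }x\in X\}.$$

The noise-free learner maps its sample set $X$ to $X^\circ$. We do the same after filtering the samples with independent copies of

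$$B=\operatorname{aff}Y\quad\text{(depolarizing noise)},\qquad B=\operatorname{aff}Y+Z^\circ\quad\text{(Pauli noise)},\tag{3}$$

where $Y$ and $Z$ are fresh batches of noisy Bell samples. This is the whole algorithm in the clean regime.

The other two regimes test a list of single Paulis and return the span of those that pass. In the intermediate regime the list is drawn from a coarse solution, found by the clean algorithm. In the noisy regime it consists of differences of Bell samples.

#### 2. Informal Results

Here poly means $\mathrm{poly}(n,1/\varepsilon,\ln(1/\delta))$.

**Theorem II.2 (Depolarizing Noise, Informal).** Problem II.1 can be solved as follows, where the first two thresholds are stated for $1\ll t\ll n$.

- *Clean.* If $\lambda<\min\{0.159,\ n\varepsilon/(4t)\}$ and $\varepsilon\ll1$, with poly samples and time.
- *Intermediate.* If $\lambda<0.29$, with poly samples and $2^t\,\mathrm{poly}$ time.
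- *Noisy.* If $\lambda<1$, with $4^t\,\mathrm{poly}/(1-\lambda)^{O(1)}$ samples and time.

**Theorem II.3 (Arbitrary Pauli Noise, Informal).** For an absolute constant $c>0$, Problem II.1 can be solved as follows.

- *Clean.* If $\lambda\le c\varepsilon/(t+1)$, with poly samples and time.
- *Intermediate.* If $\lambda\le c/(t+1)$, with poly samples and $2^t\,\mathrm{poly}$ time.
- *Noisy.* If $\lambda<1/2$, with $4^t\,\mathrm{poly}/(1-2\lambda)^{O(1)}$ samples and time.

These statements contain the main results of [1], namely its Theorems II.2–II.5. Our formal versions are Theorems VI.1, VIII.1 and VIII.3. Section VIII checks that they also cover the formal conditions of [1], which allow $t$ close to $n$. The formal theorems of [1] are worded in terms of its own finders. We obtain the same guarantees with different algorithms and make no claim about those finders.

#### 3. Discussion

The table shows what becomes of each part of the original proof. We use no result of [1] or [2]. Apart from linear algebra, we need only the inequalities of Chebyshev and Hoeffding.

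| Ingredient of [1] | Replacement |
|---|---|
| Purity–escape bound (Lemma IV.4, Appendices B and C) | A triangle inequality (Lemma IV.1) |
| Adaptive verifier for nested groups (Section V, Appendix D) | None in the clean regime, otherwise a test of single Paulis (Lemma V.1) |
| Two spanning lemmas for good samples (Section VII B) | One dimension count (Lemma VII.1) |
| Radicals of corrupted, post-selected batches (Section VII C) | One union bound per noise model (Lemmas VII.2 and VII.3) |
| Iterations, stages and accuracy schedules (Section VIII, Appendix E) | One vote (Lemma VI.4) |

Several ideas come from earlier work. Hardt and Moitra [8] recognize inliers through linear dependence, and Chen, De and Vijayaraghavan [9] do so over $\mathbb F_2$. The closest precursor of our depolarizing filter is [2, Lemma 4.2]. It applies the method of [9] to raw Bell samples to obtain a commuting group containing $S$, and then leaves the accuracy to a $2^t$-time search. Drawing batches small enough to be free of outliers is the idea behind RANSAC [10]. Haug and Kim [11] measure magic through the commutation of Bell difference samples. Lemma VII.1 refines the usual leave-one-out count of learning theory (see, e.g., [12]).

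Sections V and VI A are a nonadaptive form of the top-down finder and the random proposals of [1]. Testing Bell differences and spanning the survivors appears earlier in [13]. That one commuting group containing $S$ suffices for a $2^t$-time search is [2, Proposition 3.4].

To our knowledge, the new points are the two-batch set in Eq. (3) and the fact that filtering alone reaches accuracy $\varepsilon$ throughout the clean regime.

### C. Organization

Sections III and IV prove the facts about Bell samples that we need, and the rest of the argument is classical. Section V gives the single-Pauli test and Section VI the algorithms. Section VII analyzes the two sets in Eq. (3), and Section VIII assembles the theorems.

## III. Preliminaries

### A. Notation

We have $\dim C(H)=2n-\dim H$ and $C(C(H))=H$, so a commuting subspace has dimension at most $n$. For nonempty $X$, the hull $\operatorname{aff}X$ consists of the sums of an odd number of elements of $X$. It has at most $2^{|X|-1}$ points and is a coset of $C(X^\circ)$. If $X\subseteq X'$, then $X^\circ\supseteq X'^\circ$.

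Hoeffding's inequality [14] concerns the average of $N$ independent variables with values in an interval of length $\ell$. It bounds the probability of a deviation $\tau$ from the mean, in a given direction, by $e^{-2N\tau^2/\ell^2}$.

Time is counted in bit operations, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and $1/\delta$. As in [1], $a\ll b$ means $a/b\to0$, and $a\lessapprox b$ means $a\le(1+o(1))b$.

### B. Bell Sampling

The facts in this subsection are standard [4, 6]. A Bell sample is the outcome $x\in V$ of measuring $\rho\otimes\rho$ in the basis $|\sigma_x\rangle=(\sigma_x\otimes I)|\Phi\rangle$, where $|\Phi\rangle=2^{-n/2}\sum_j|j\rangle|j\rangle$. We write $P_\rho$ for its law.

Let $\pi_Y(g)$ be the parity of the number of $Y$ factors in $\sigma_g$, so that $\sigma_g^{\mathsf T}=(-1)^{\pi_Y(g)}\sigma_g$. The identity $(I\otimes M)|\Phi\rangle=(M^{\mathsf T}\otimes I)|\Phi\rangle$ gives three rules.

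- The operator $\sigma_e\otimes\sigma_{e'}$ maps $|\sigma_x\rangle$ to $|\sigma_{x+e+e'}\rangle$, up to a phase.
- The operator $\sigma_g\otimes\sigma_g$ multiplies $|\sigma_x\rangle$ by $(-1)^{\pi_Y(g)+\langle g,x\rangle}$.
- Swapping the two copies multiplies $|\sigma_x\rangle$ by $(-1)^{\pi_Y(x)}$.

Take the expectation of $\sigma_g\otimes\sigma_g$ in $\psi\otimes\psi$, and that of the swap in $\sigma_g\rho\sigma_g\otimes\rho$. This gives

$$\mathbb E_{x\sim P_\psi}(-1)^{\pi_Y(g)+\langle g,x\rangle}=\operatorname{tr}(\psi\sigma_g)^2,\tag{4}$$

$$\mathbb E_{x\sim P_\rho}(-1)^{\pi_Y(x+g)}=\operatorname{tr}(\sigma_g\rho\sigma_g\rho).\tag{5}$$

The ideal law $P_\psi$ has three properties.

- **(P1)** It is supported on $A=\{x:\langle s,x\rangle=\pi_Y(s)\text{ for all }s\in S\}$, by Eq. (4). This set is a coset of $C(S)$, so $\dim A=n+\nu$ and $A^\circ=S$.
- **(P2)** It is invariant under translation by $S$, because $\sigma_s\otimes I$ preserves the state $\psi\otimes\psi$.
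- **(P3)** It gives each point mass at most $2^{-n}$, the largest squared overlap of a product state with a maximally entangled state.

### C. Good and Bad Samples

**Lemma III.1.** In both noise models there are $\eta\le2\lambda$ and distributions $P$ and $Q$ such that $P$ satisfies (P1)–(P3) and, pointwise,

$$P_\rho=(1-\eta)P+\eta Q,\qquad(1-\eta)P\ge(1-\lambda)^2P_\psi.\tag{6}$$

For depolarizing noise, $\eta=1-(1-\lambda)^2$, $P=P_\psi$, and $Q$ is uniform. For Pauli noise, $\eta=P_\rho(V\setminus A)$.

*Proof.* For depolarizing noise, expand $\rho\otimes\rho$. Each term other than $(1-\lambda)^2\psi\otimes\psi$ has a maximally mixed factor and so gives a uniform outcome.

For Pauli noise, a sample is $y+e+e'$, where $y\sim P_\psi$ and the errors $e,e'$ are independent. It lies in $A$ exactly when $e+e'\in C(S)$. Let $P$ be its law conditioned on this event. Then $P$ is a mixture of translates of $P_\psi$ by elements of $C(S)$, so it inherits (P1)–(P3). The case $e=e'=0$ gives the inequality in Eq. (6), and hence $\eta\le2\lambda$. ∎

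We call a sample *good* if it comes from $P$ in this mixture, and *bad* otherwise. The algorithms do not see these labels.

## IV. Purity Loss and Bell Sampling

The next lemma shows that an affine subspace of large ideal mass gives a commuting group of small loss. Part (a) is a form of the duality behind the pure-state learners [5, 6]. Part (b) is the exact case of the lost-qubit observation in [1].

**Lemma IV.1.**

(a) For nonempty $X\subseteq V$, we have $\Delta\gamma_\psi(X^\circ)\le1-P_\psi(\operatorname{aff}X)$.

(b) If $\Delta\gamma_\psi(H)<1/2$, then $H$ is commuting.

*Proof.* (a) Put $H=X^\circ$ and fix $x_0\in X$. The indicator of $\operatorname{aff}X$ is $x\mapsto\mathbb E_{g\in H}(-1)^{\langle g,x+x_0\rangle}$. By Eq. (4) and the triangle inequality,

$$P_\psi(\operatorname{aff}X)\le\mathbb E_{g\in H}\operatorname{tr}(\psi\sigma_g)^2=\operatorname{tr}[\psi\,\mathcal T_H(\psi)]=1-\Delta\gamma_\psi(H).$$

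(b) Every $\sigma_g$ with $g\in H$ commutes with $\mathcal T_H(\psi)$ and so preserves its eigenspaces. If two of these operators anticommute, no eigenspace is one-dimensional. Then every eigenvalue is at most $1/2$, and so is the purity. ∎

## V. Candidate Verification

This section is used only in the two exponential regimes.

**Lemma V.1.** Suppose we can draw independent candidates $g\in V$ with $\Pr[g=s]\ge\beta/|S|$ for every $s\in S$. Then with probability at least $1-\delta$ we can find a subspace $H$, spanned by candidates, with $S\subseteq H$ and $\Delta\gamma(H)\le\varepsilon$. This takes $\tilde O(n/\beta)$ candidates, $\tilde O(n^3/\varepsilon^2)$ further Bell samples, and time $\tilde O(n^5/(\beta\varepsilon^2))$.

*Proof.* By Eq. (5), the loss of a single Pauli is

$$w(g):=\Delta\gamma(\operatorname{span}\{g\})=\tfrac12\left[\operatorname{tr}\rho^2-\operatorname{tr}(\sigma_g\rho\sigma_g\rho)\right]=\tfrac12\,\mathbb E_{x\sim P_\rho}\left[(-1)^{\pi_Y(x)}-(-1)^{\pi_Y(x+g)}\right].$$

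Draw $O(n^2(n+\ln(1/\delta))/\varepsilon^2)$ Bell samples. By Hoeffding's inequality and a union bound, all $4^n$ empirical values of $w$ are accurate to $\varepsilon/(4n)$, except with probability $\delta/2$.

Now draw $L=\lceil2(n+\ln(2/\delta))/\beta\rceil$ candidates. Accept those whose empirical value is at most $\varepsilon/(4n)$, and let $H$ be their span. Each test takes time $\tilde O(n^4/\varepsilon^2)$.

The space $H$ has a basis of at most $2n$ accepted candidates $g_i$, each with $w(g_i)\le\varepsilon/(2n)$. A label outside $C(H)$ anticommutes with some $g_i$. Hence Eq. (1) gives $\Delta\gamma(H)\le\sum_iw(g_i)\le\varepsilon$.

Candidates in $S$ have $w=0$ and are accepted. If they fail to span $S$, they all lie in one of its fewer than $2^n$ hyperplanes. A candidate lands in $S$ but outside a given hyperplane with probability at least $\beta/2$. This failure therefore has probability at most $2^ne^{-\beta L/2}\le\delta/2$. ∎

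## VI. Learning Algorithms

### A. Testing Single Paulis

**Theorem VI.1 (Noisy Regime).** Let $\varepsilon_0=\min\{\varepsilon,f^2/4\}$. In either noise model, Problem II.1 can be solved with

$$\tilde O\!\left(\frac{4^tn}{(1-\lambda)^4}+\frac{n^3}{\varepsilon_0^2}\right)\text{ samples}\qquad\text{and time}\qquad\tilde O\!\left(\frac{4^tn^5}{(1-\lambda)^4\varepsilon_0^2}\right).$$

*Proof.* Take as a candidate the sum $x+x'$ of two Bell samples. For $s\in S$, Eq. (6), (P2) and Cauchy–Schwarz give

$$\Pr[x+x'=s]\ge(1-\lambda)^4\sum_{y\in A}P_\psi(y)^2\ge\frac{(1-\lambda)^4}{|A|}\ge\frac{(1-\lambda)^4\,4^{-t}}{|S|}.$$

Apply Lemma V.1 with accuracy $\varepsilon_0$. Its output has $\Delta\gamma_\psi\le1/4$ by Eq. (2), so it is commuting by Lemma IV.1(b). ∎

The same cap on the accuracy is imposed in [1, Assumption IV.6].

**Corollary VI.2 (Refinement).** Given a commuting subspace $R\supseteq S$, Problem II.1 can be solved with $\tilde O(n^3/\varepsilon^2)$ samples in time $\tilde O(2^tn^5/\varepsilon^2)$.

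*Proof.* Since $|R|\le2^n\le2^t|S|$, uniform elements of $R$ are candidates with $\beta=2^{-t}$. The output of Lemma V.1 lies in $R$, so it is commuting. ∎

### B. Voting

**Definition VI.3.** Let $0<\alpha<1/2$. A random affine subspace $B\subseteq V$ is an *$\alpha$-voter* if some event $G$ of probability at least $0.99$ satisfies:

- **(V1)** $\Pr[x\in B\mid G]\le0.01$ for every fixed $x\notin A$;
- **(V2)** $\mathbb E[P(B)\mid G]\ge1-0.9\alpha$.

The algorithm does not need to know whether $G$ occurred. Its constants are not optimized.

**Algorithm 1.**

1. Draw $N=(2n+2)\left\lceil\frac{40}{\alpha}\ln\frac{4n+4}{\delta}\right\rceil$ Bell samples.
2. Independently draw $K=\lceil5000\ln(2N/\delta)\rceil$ copies of an $\alpha$-voter.
3. Let $X$ be the set of samples that lie in at least $0.03K$ of the voters. Output $\tilde S=X^\circ$.

**Lemma VI.4.** Suppose $\eta\le1/2$. With probability at least $1-\delta$, we have $X\subseteq A$ and $P(\operatorname{aff}X)\ge1-\alpha$. In particular, $\tilde S\supseteq A^\circ=S$.

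*Proof.* Let $T=\{x:\Pr[x\in B\mid G]\ge0.05\}$. By (V2),

$$0.95\,(1-P(T))\le\mathbb E_{x\sim P}\Pr[x\notin B\mid G]\le0.9\alpha,$$

so $P(T)\ge1-0.95\alpha$.

*The vote is correct.* A point of $T$ lies in $B$ with probability at least $0.04$. A point outside $A$ lies in $B$ with probability at most $0.02$. By Hoeffding's inequality, every sample in $T$ is kept and every sample outside $A$ is dropped, except with probability $Ne^{-K/5000}\le\delta/2$.

*The kept samples cover most of $T$.* Cut the samples into $2n+2$ equal blocks. Let $F_j$ be the affine hull of the samples from the first $j$ blocks that lie in $T$, with $F_0=\emptyset$. If $P(T\setminus F_j)>0.05\alpha$, each new sample lands in $T\setminus F_j$ with probability at least $\alpha/40$. The next block then enlarges the hull, except with probability $\delta/(4n+4)$.

The hull can grow at most $2n+1$ times. So, except with probability $\delta/2$, some $j$ has $P(T\setminus F_j)\le0.05\alpha$. Then $P(\operatorname{aff}X)\ge P(F_j)\ge1-\alpha$. ∎

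## VII. Single-Batch Guarantees

It remains to construct voters. Throughout, put

$$k=\left\lceil\frac{t+1}{0.9\alpha}\right\rceil,\qquad D=n-t.$$

### A. Good Samples

One estimate gives (V2) for both noise models.

**Lemma VII.1.** Let $U\subseteq C(S)$ be a subspace of dimension $n-d$, and let $0\le d<m$. For independent $y_1,\dots,y_m\sim P$,

$$\mathbb E\,P\big(U+\operatorname{aff}\{y_1,\dots,y_m\}\big)\ge1-\frac{t+1}{m-d}.$$

*Proof idea.* Each sample that misses the current hull raises its dimension. By (P3), almost every sample misses until the dimension is close to $n$. By (P1), only about $t$ further misses are possible.

*Proof.* Add one more sample $y_{m+1}$. Put $F_j=U+\operatorname{aff}\{y_1,\dots,y_j\}$ and

$$a_j=1-\mathbb E\,P(F_j)=\Pr[y_{j+1}\notin F_j]=\mathbb E[\dim F_{j+1}-\dim F_j].$$

Since $\dim F_1=n-d$ and $F_{m+1}\subseteq A$, we have $a_1+\dots+a_m\le t+d$.

Since $\dim F_j\le n-d+j-1$, (P3) gives $a_j\ge1-2^{j-1-d}$. Hence $a_1+\dots+a_d\ge d-1$.

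The $a_j$ are nonincreasing, so $(m-d)\,a_m\le a_{d+1}+\dots+a_m\le t+1$. ∎

### B. Bad Samples

Under depolarizing noise the bad samples are uniform. A batch can then hold almost $D$ of them before its hull is likely to reach a given point outside $A$.

**Lemma VII.2 (Voter for Depolarizing Noise).** Suppose the noise is depolarizing and

$$\eta\left(t+\frac{t+1}{0.9\alpha}\right)\le(1-2\eta)D-17\sqrt D.\tag{7}$$

Let $Y$ be a batch of $(n+k)+(D-7)$ Bell samples. Then $B=\operatorname{aff}Y$ is an $\alpha$-voter.

*Proof.* Equation (7) forces $\eta<1/2$ and $D>7$. Let $G$ be the event that at most $D-7$ samples are bad. The number of bad samples has mean $\eta(2D+t+k-7)\le D-17\sqrt D$ and variance at most $D$. Thus $G$ fails only after a deviation of at least $10\sqrt D$. By Chebyshev's inequality, $\Pr[G]\ge0.99$.

Condition on any pattern of good and bad labels for which $G$ holds. There are at least $n+k$ good samples, so Lemma VII.1 with $U=\{0\}$ and $d=n$ gives (V2).

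For (V1), fix $a\in A$ and apply the affine map $z\mapsto z+a \bmod C(S)$. Its target has dimension $n-\nu\ge D$. Good samples map to $0$, bad samples map to independent uniform vectors, and a fixed $x\notin A$ maps to some $\bar x\ne0$. If $x\in B$, the images of some nonempty set of bad samples sum to $\bar x$. This has probability at most $2^{D-7}\cdot2^{-D}<0.01$. ∎

Under Pauli noise the bad samples can be correlated with a fixed $x$, so we use batches short enough to contain none. Such a batch may be far too small to span $S$. A second short batch $Z$ repairs this, because $Z^\circ$ contains all of $S$.

**Lemma VII.3 (Voter for Pauli Noise).** Put $m=t+k$ and suppose $\eta(2m+7)\le0.01$. Let $Y$ and $Z$ be independent batches of $m$ and $m+7$ Bell samples. Then $B=\operatorname{aff}Y+Z^\circ$ is an $\alpha$-voter.

*Proof.* Let $G$ be the event that all $2m+7$ samples are good. Then $\Pr[G]\ge0.99$, and given $G$ the samples are independent with law $P$.

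Since $Z\subseteq A$, we have $Z^\circ\supseteq S$, and so $B\supseteq S+\operatorname{aff}Y$. Lemma VII.1 with $U=S$ and $d=\nu\le t$ gives (V2).

For (V1), fix $x\notin A$ and condition also on $Y$. We have $x\in B$ exactly when $g=x+y$ lies in $Z^\circ$ for some $y\in\operatorname{aff}Y$. There are at most $2^{m-1}$ such $y$. Each lies in $A$, so $g\notin C(S)$, and some $s\in S$ has $\langle g,s\rangle=1$. By (P2), the $m+7$ values $\langle g,z\rangle$ with $z\in Z$ are independent fair bits. They all agree with probability $2^{-(m+6)}$. A union bound over $y$ gives $\Pr[x\in B\mid G]\le2^{-7}<0.01$. ∎

## VIII. End-to-End Guarantees

In both applications below $\alpha\ge\varepsilon/10$, so a voter uses $O(n/\varepsilon)$ samples. Gaussian elimination produces its equations in time $O(n^3/\varepsilon)$, and each of the $NK$ membership tests then takes time $O(n^2)$. Hence Algorithm 1 uses $\tilde O(n/\varepsilon)$ samples and $\tilde O(n^3/\varepsilon)$ time.

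### A. Guarantees under Depolarizing Noise

**Theorem VIII.1.** Let the noise be depolarizing, and put $\eta=1-(1-\lambda)^2$.

(a) *Clean.* If Eq. (7) holds with $\alpha=\min\{0.4,\ \varepsilon/(1-\lambda)^2\}$, then Problem II.1 can be solved with $\tilde O(n/\varepsilon)$ samples in time $\tilde O(n^3/\varepsilon)$.

(b) *Intermediate.* If Eq. (7) holds with $\alpha=0.4$, then for every $\varepsilon$ it can be solved with $\tilde O(n^3/\varepsilon^2)$ samples in time $\tilde O(2^tn^5/\varepsilon^2)$.

*Proof.* (a) Run Algorithm 1 with the voter of Lemma VII.2. Here $P=P_\psi$, so Lemmas VI.4 and IV.1(a) give $\tilde S\supseteq S$ and $\Delta\gamma_\psi(\tilde S)\le\alpha<1/2$. Thus $\tilde S$ is commuting by Lemma IV.1(b). By the equality in Eq. (2), $\Delta\gamma(\tilde S)\le(1-\lambda)^2\alpha\le\varepsilon$.

(b) Run (a) with accuracy $1$ and pass its output to Corollary VI.2. Allow failure probability $\delta/2$ in each step. ∎

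The thresholds of [1] follow from Eq. (7) by arithmetic.

**Corollary VIII.2.** Put $r=(1-\lambda)^{-4}-1$. If $n-t\gg1$ and $r\lessapprox\frac{n-t}{n+t}$, then Theorem VIII.1(b) applies. If in addition $4\lambda\frac{t+1}{n-t}\lessapprox\varepsilon\ll1$, then Theorem VIII.1(a) applies.

*Proof.* Put $u=(1-\lambda)^2=1-\eta$. Then $u=(1+r)^{-1/2}\ge2^{-1/2}-o(1)$ and $\eta=u^2r/(1+u)\le ur/2$.

For (b), add $\eta D$ to both sides of Eq. (7). It becomes

$$\eta\left(n+\frac{t+1}{0.36}\right)\le uD-17\sqrt D.$$

Since $t<n$, the bracket is at most $(1.89+o(1))(n+t)$. The left side is therefore at most $(0.95+o(1))uD$, which suffices.

For (a), we have $\alpha=\varepsilon/u$ and $\eta\le2\lambda$. The left side of Eq. (7) is then at most $(u/1.8+o(1))D$, and the right side is $(2u-1-o(1))D$. The difference of the coefficients is $13u/9-1\ge0.02-o(1)$. ∎

The first hypothesis is that of [1, Theorem VIII.4]. The clean theorem [1, Theorem VIII.5] adds the condition $C\,tr/(n-t)\lessapprox\varepsilon\ll1$, with $C>1$ and $C\approx1$ for $t\gg1$. Since $r\ge4\lambda$, the corollary gives that guarantee with $C=1+1/t$, which is smaller than the explicit constant in [1, Appendix E]. For $t=0$, part (b) already runs in polynomial time.

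For $1\ll t\ll n$, the corollary gives the clean case of Theorem II.2. In the same limit, Eq. (7) with $\alpha=0.4$ holds whenever $\eta$ stays below $1/2$ by a fixed margin. This includes all $\lambda<0.29$.

### B. Guarantees under Arbitrary Pauli Noise

**Theorem VIII.3.** Let the noise be a Pauli channel with $\lambda<1/2$, and put $\eta=P_\rho(V\setminus A)\le2\lambda$.

(a) *Clean.* If $\eta\le\frac{\varepsilon}{3200(t+1)}$, then Problem II.1 can be solved with $\tilde O(n/\varepsilon)$ samples in time $\tilde O(n^3/\varepsilon)$.

(b) *Intermediate.* If $\eta\le\frac{1}{3200(t+1)}$, then for every $\varepsilon$ it can be solved with $\tilde O(n^3/\varepsilon^2)$ samples in time $\tilde O(2^tn^5/\varepsilon^2)$.

*Proof.* (a) Take $\alpha=\varepsilon/10$. Then $2(t+k)+7\le32(t+1)/\varepsilon$, so Lemma VII.3 supplies a voter. Run Algorithm 1 with it. Equation (6) gives $P_\psi\le4P$. By Lemmas VI.4 and IV.1(a) and Eq. (2), we get $\tilde S\supseteq S$ and

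$$\Delta\gamma(\tilde S)\le\Delta\gamma_\psi(\tilde S)\le4\big(1-P(\operatorname{aff}X)\big)\le0.4\,\varepsilon.$$

Thus $\tilde S$ is commuting by Lemma IV.1(b).

(b) As before, run (a) with accuracy $1$ and apply Corollary VI.2. ∎

Together with Theorem VI.1, this proves Theorem II.3 with $c=1/6400$.

The conditions of [1, Theorems VIII.8 and VIII.9] have a second form, with $p_b/(1-p_b)$ in place of $\lambda$. Here $p_b$ is the probability that the sum of two Bell samples lies outside $C(S)$. This happens whenever the first sample is bad and the second is good, so $p_b\ge\eta(1-\eta)\ge\eta/4$. Theorem VIII.3 therefore covers that form too.

Finally, our intermediate and noisy costs match the explicit bounds in [1, Eq. (82)] under the assumptions made there. Our clean costs are smaller by a factor $1/\varepsilon$.

## IX. Conclusion and Outlook

The polynomial regime of noisy stabilizer learning rests on three properties of the ideal Bell distribution: it lives on a small affine subspace, it is invariant under $S$, and it has no heavy point. These properties let one or two batches vote on whether another sample is corrupted. After the vote, the noise-free learner applies unchanged. Purity estimates are needed only in the two exponential regimes.

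We have not addressed whether the thresholds are optimal. For depolarizing noise, [2] reaches a larger intermediate range than ours by heavier methods, and we do not reprove that extension. It would be interesting to know whether a simple voter can reach it. For Pauli noise, it would be interesting to know whether polynomial time is possible for $\lambda$ well above $\varepsilon/t$.
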